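# Large Bandit Games: Exact Conditions for Deterministic Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the one-arm bandit game with private payoffs and public, irreversible exits. Salomon gave necessary conditions and sufficient conditions for the existence of equilibria in which, as the number of players grows, a single wave of exits reveals the state. We replace them by an exact criterion based on one explicit cutoff. No extra assumption is needed outside a countable set of critical priors. At these priors the answer depends on the tails of the likelihood ratio, and we determine it for power tails. We also give a condition on the primitives under which all symmetric equilibria with full entry are of this type, and we show that such uniqueness can fail on an open set of parameters.

KEYWORDS: one-arm bandit, large games, social learning, Chernoff information, multiple equilibria.

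## Introduction

Many agents experiment with the same risky action, whose quality is High or Low. Each sees his own payoffs and sees who has given up. Exits are more frequent in the Low state, so a large wave of exits reveals the state. But an agent who expects such a wave would rather watch it than join it. We ask when a revealing wave occurs in equilibrium.

In the continuum model of Caplin and Leahy [CL94], a period without exits ends with a wave that reveals the state. Rosenberg, Solan and Vieille [RSV07] introduced the finite game studied here and proved that its equilibria are in cutoff strategies. They obtained a revealing wave in large games when a single payoff can be arbitrarily bad news. In other timing games, aggregate randomness survives in the limit: see Chamley and Gale [CG94] and Murto and Välimäki [MV11, MV13]. Chamley [Cha04] showed that equilibria with large and small information can coexist in an investment model with one initial signal per agent. The recent paper [ReSV25] studies private payoffs without irreversible exit.

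The closest work is that of Salomon [Sal], who allows bad news to be of bounded strength. He calls a sequence of equilibria *asymptotically deterministic* (an ADE) with delay $n$ if the first exits occur at stage $n$ and reveal the state. His main theorem lists $n$ inequalities, which are sufficient for existence when strict and necessary when weak. He leaves the equality cases open, and suggests that equality in an incentive constraint is decided by the law of beliefs near the worst belief. His uniqueness result assumes that early exits have vanishing probability, so it is not a condition on the primitives. We know of no later work on these questions.

Our results are as follows.

- Only the last incentive constraint matters. Outside a countable set of critical priors we obtain a necessary and sufficient condition. When the constraint is an equality, an ADE exists exactly when $n\ge3$, whatever the tails (Theorem 1.2).
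- At a critical prior the tails do matter. For power tails we again obtain a necessary and sufficient condition. It compares a Kullback–Leibler divergence with a Chernoff information (Theorem 1.3).
- Under an explicit condition that does not involve the prior, the strict existence conditions force all symmetric equilibria with full entry to be asymptotically deterministic (Theorem 1.4). In general they do not (Theorem 1.5).

We do not settle critical priors for arbitrary tails, and our uniqueness condition is only sufficient.

Section 1 presents the model and the results, Section 2 explains the ideas, and Section 3 contains the proofs.

## 1 Model and results

### 1.1 Model

There are $N$ players. The state is High ($H$) with probability $p_0\in(0,1)$ and Low ($L$) otherwise. At each stage $m\ge1$, an active player $i$ either leaves for good or stays. If he stays, he privately receives a payoff $X^i_m$ and then sees who else stayed. Staying at stage 1 is called *entering*.

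Given the state, payoffs are i.i.d. across players and stages, with finite mean $\overline\theta>0$ in state $H$ and $\underline\theta<0$ in state $L$. A player who has left receives zero. The discount factor is $\delta\in(0,1)$. We write $\mathbf P$ for the overall probability, $P_H,P_L$ for the probabilities given the state, and $k_m$ for the number of exits up to and including stage $m$.

Equilibrium means Nash equilibrium. A profile is *symmetric* if it is invariant under permutations of the players. Sequences of equilibria are indexed by $N$ and need only be defined for large $N$. Throughout we make the assumption of [RSV07, Sal].

**Assumption A.** *The private belief $\mathbf P(H\mid X^i_1)$ has a density.*

The two payoff laws are then equivalent. Let $R^i_m$ be the likelihood ratio of $X^i_m$, High over Low, and let $R$ be a generic copy. It is positive and atomless, and $E_LR=1$. Put
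$$\ell^i_m=R^i_1\cdots R^i_m,\qquad \ell_0^i=1,\qquad \mu=\operatorname{ess\,inf}R\in[0,1).$$

### 1.2 Beliefs and cutoffs

We measure a belief $p$ by its normalized *odds*
$$z(p)=\frac p{1-p}\cdot\frac{\overline\theta}{(1-\delta)|\underline\theta|}.$$
Let $z_0=z(p_0)$. The worst private odds at the beginning of stage $m$ are
$$w_m=z_0\mu^{m-1}\qquad(0^0=1).$$
In the notation of [Sal], $w_m=z(\underline\pi_{m-1})$ and $z(p^*)=1$.

A player who will learn the state after one more stage is indifferent at odds $1$. A myopic player is indifferent at odds $\bar z=1/(1-\delta)$. Our criterion uses a third cutoff $\hat z$, that of a player who will learn the state after two more stages:
$$\hat z=1+\delta\psi(\hat z),\qquad\text{where }\psi(y)=E_L\min(1,yR).\tag1$$
The map $1+\delta\psi$ is a contraction, so $\hat z$ is unique, and $1<\hat z\le1+\delta$. If $\mu>0$, then $\psi(1/\mu)=1$, and hence
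$$1/\mu-\hat z\ \text{ has the sign of }\ 1-\mu(1+\delta).\tag2$$

### 1.3 Asymptotically deterministic equilibria

#### 1.3.1 Definition

**Definition 1** ([Sal]). *A sequence of equilibria is an ADE with delay $n\ge2$ if, as $N\to\infty$,*
$$\mathbf P(k_{n-1}=0)\to1,\qquad P_L(k_{n+1}=N)\to1,\qquad P_H(k_l=k_n\text{ for all }l\ge n)\to1.$$

In our units, Salomon's incentive constraints are, for $1\le m<n$,
$$\frac{1-\delta^{n-m}}{1-\delta}\big((1-\delta)w_m-1\big)+\delta^{n-m}E_L(w_m\ell_{n-m}-1)^+>0.\tag{$I_m$}$$

**Theorem 1.1** ([Sal, Theorem 1.2]). *If $w_n<1$ and $(I_1),\dots,(I_{n-1})$ hold, an ADE with delay $n$ exists. If such an ADE exists, the weak forms of these $n$ inequalities hold.*

We quote this for comparison and do not use it. Note that $(I_{n-1})$ is equivalent to $w_{n-1}>\hat z$.

#### 1.3.2 Results

**Theorem 1.2.** *Let $n\ge2$ and $w_n\ne1$. An ADE with delay $n$ exists if and only if $w_n<1$ and*

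- *$w_{n-1}>\hat z$, when $n=2$;*
- *$w_{n-1}\ge\hat z$, when $n\ge3$.*

*It can then be chosen symmetric.*

For each $n$ this leaves at most one prior, given by $w_n=1$. We call it *critical*. There we use a condition on the tails of $R$.

**Assumption B.** *For some $\alpha\in(0,\infty)$, as $s\to\infty$,*
$$\log P_L(R<\mu+e^{-s})=-\alpha s+O(\sqrt s).$$
*Moreover, either $\log P_L(R>e^s)=-\beta s+O(\sqrt s)$ for some $\beta\in[1,\infty)$, or all moments of $R$ under $P_L$ are finite, in which case we set $\beta=\infty$.*

**Theorem 1.3.** *Assume B, $n\ge2$ and $w_n=1$. Put*
$$\rho=\mu^{n-1},\quad \tau=\frac{1-\rho}{\log(1/\rho)},\quad C=1-\tau+\tau\log\tau,\quad D=\rho-1-\log\rho.$$
*An ADE with delay $n$ exists if and only if*
$$\mu(1+\delta)<1\qquad\text{and}\qquad\beta D>(n-1)\alpha C.\tag3$$
*It can then be chosen symmetric, with $E_Lk_n\sim\dfrac{\log N}{(n-1)\alpha C}$.*

The positive constants $C$ and $D$ are the Chernoff information and the Kullback–Leibler divergence of the Poisson laws with means $1$ and $\rho$. In both theorems, necessity covers asymmetric equilibria.

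### 1.4 Other asymptotic equilibria

Suppose now that $w_{n-1}>\hat z$ and $w_n<1$, so that an ADE exists. If a lone player would not enter, then nobody entering is also an equilibrium. We therefore look at equilibria in which everybody enters.

**Theorem 1.4.** *Suppose that $\mu>0$, that $R$ is unbounded, and that*
$$\Delta:=E_L\big[(R/\mu-1)\mathbf 1_{\hat zR<1}\big]\ge\frac\delta{1-\delta\mu}.\tag4$$
*If $w_{n-1}>\hat z$ and $w_n<1$, then every sequence of symmetric equilibria in which all players enter is an ADE with delay $n$.*

**Theorem 1.5.** *Fix payoff laws with $\mu>1/2$, and fix $n\ge3$. There is a nonempty open set of pairs $(p_0,\delta)$ with $w_{n-1}>\hat z$ and $w_n<1$ on which the following holds. In some sequence of symmetric equilibria, nobody leaves before stage $n-1$, and $k_{n-1}$ is binomial under $P_L$ with mean bounded away from $0$ and $\infty$. This sequence is not an ADE.*

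### 1.5 Examples

Take the example of [Sal], where $X^i_m+1$ is exponential with rate $\lambda_H<1$ or $\lambda_L>1$. Then $\mu=\lambda_H/\lambda_L$, and $P_L(R/\mu>s)=s^{-\beta}$ for $s\ge1$, with $\beta=1/(1-\mu)$. Assumption B holds with $\alpha=1$. Since $D=(1-\tau)\log(1/\rho)$ and $C<1-\tau$,
$$\beta D/C>(n-1)\frac{\log(1/\mu)}{1-\mu}>n-1.$$
Our theorems therefore classify this example completely. There is no ADE if $\mu(1+\delta)\ge1$. Otherwise an ADE exists exactly when
$$z_0\in(\hat z,\mu^{-1}]\ \cup\ \bigcup_{j\ge1}[\hat z\mu^{-j},\mu^{-j-1}].$$
In particular, patience does not guarantee existence, contrary to the numerical discussion in [Sal, §1.5].

If $\mu\le1/20$, then (4) holds for every $\delta$. Indeed $\hat z<2$, so
$$\Delta\ge\int_1^{10}(s-1)\beta s^{-\beta-1}ds\ge\beta\,10^{-1/19}(\log10-0.9)>\beta>\frac\delta{1-\delta\mu}.$$

The second condition in (3) fails for other laws. Fix $\mu\in(0,1/(1+\delta))$ and $\alpha>0$. Under $P_L$, let $R=\mu+bY$, where $Y$ has density proportional to $y^{\alpha-1}(1+y)^{-\alpha-3}$ and $b$ is chosen so that $E_LR=1$. Let the High law have density $R$ with respect to the Low law, and let $X=R-c$ with $1<c<E_LR^2$. Here $\beta=3$, so the critical prior admits an ADE exactly when $\alpha<3D/((n-1)C)$.

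## 2 Sketch of the proofs

### 2.1 Existence

If $w_{n-1}=\hat z$, the most pessimistic player at stage $n-1$ is indifferent in the limit. With finitely many players, revelation is imperfect and he suffers an exponentially small loss. Suppose that each opponent leaves at stage $n-1$ with probability $N^{-2}$. This is compatible with Definition 1. When $n\ge3$ these exits are informative, and their value is at least a power of $1/N$, which outweighs the loss. So there is an equilibrium in which early exits are no more frequent than this. When $n=2$, early exits carry no information.

At a critical prior, let $\lambda$ be the mean size of the wave in the Low state. Inference from the wave errs with probability about $e^{-C\lambda}$, so only players whose odds are that close to $1$ leave. This gives $\log N\approx(n-1)\alpha C\lambda$. In the Low state the wave multiplies odds by about $e^{-D\lambda}$, while the most optimistic player has private odds about $N^{1/\beta}$. Comparing the two gives the second condition in (3).

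### 2.2 Uniqueness and multiplicity

Early exits provide information, which encourages waiting. But their absence is good news, which can lift the worst odds above $1$ and postpone the revealing wave. Condition (4) makes the first effect dominate. Near $w_{n-1}=\hat z=1/\mu$ the second can dominate, and early exits become self-fulfilling.

## 3 Proofs

### 3.1 Preliminary results

#### 3.1.1 Regret

Fix a player $i$ and the strategies of the others, and run the game as though $i$ never left. A stage-$m$ *history* $h$ lists the others' decisions before stage $m$. It is an intersection of $N-1$ events, each involving the payoffs and randomization of one opponent. Hence the players' private information is independent given the state and $h$.

Call $h$ *possible* if it has positive probability in one state, or equivalently in both. Then put $Z(h)=P_H(h)/P_L(h)$. Player $i$'s posterior odds at $h$ are $y=z_0\ell^i_{m-1}Z(h)$.

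Suppose he stays for $\sigma$ more stages. Divide his continuation payoff by $|\underline\theta|$ times his posterior probability of $L$. The result is $y$ minus the *regret*
$$y\,E_H[\delta^\sigma\mid h]+E_L\Big[\sum_{0\le t<\sigma}\delta^t\,\Big|\,h\Big].\tag5$$
Leaving has regret $y$. Let $r_h(y)$ be the infimum of (5) over stopping rules $\sigma\ge1$ based on future observations.

Let $h'$ be the next history, $W=Z(h')/Z(h)$ and $R=R^i_m$. Under $P_L(\cdot\mid h)$, the variables $W$ and $R$ are independent with mean one. From now on we omit the conditioning on $h$. Put
$$e_h=E_L\min(1,W)=P_H(W\le1)+P_L(W>1).$$
The cutoff property in the next lemma is due to [RSV07].

**Lemma 3.1.** *The function $r_h$ is concave, nondecreasing and $\delta$-Lipschitz, with $r_h(0)=1$ and $r_h\le\bar z$. It has a unique fixed point $\kappa_h\in(1,\bar z]$. A strategy is a best reply if and only if, almost surely, it leaves when $y<\kappa_h$ and stays when $y>\kappa_h$. Moreover,*
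$$r_h(y)=1+\delta E_L\min\{y',r_{h'}(y')\},\qquad y'=yRW,\tag6$$
$$r_h(y)\le1+\max(y,\bar z)e_h,\qquad \delta\mu e_h\le\kappa_h-1\le\bar ze_h.\tag7$$
*If $W=1$ almost surely, then $\kappa_h>\hat z$.*

*Proof.* The function $r_h$ is an infimum of affine functions with slope in $[0,\delta]$ and intercept at least $1$. The rules $\sigma=1$ and $\sigma=\infty$ give $r_h(0)=1$ and $r_h\le\bar z$. So there is a unique fixed point $\kappa_h\in[1,\bar z]$, the value $r_h(y)$ always lies between $y$ and $\kappa_h$, and
$$\min\{y,r_h(y)\}\ge\min(y,\kappa_h)\ge\min(y,1).\tag8$$
Equation (6) and the description of best replies are the dynamic programming principle for this discounted stopping problem.

By (6) and (8), $\kappa_h-1\ge\delta E_L\min(1,RW)$, which is positive and at least $\delta\mu e_h$. Next consider the rule that stays once, then leaves if $W\le1$ and stays forever otherwise. Its regret is $1+\delta yP_H(W\le1)+\delta\bar zP_L(W>1)$, which gives the upper bounds in (7).

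Finally, if $W=1$, then $r_h(\hat z)\ge1+\delta E_L\min(\hat zR,\kappa_{h'})>\hat z$, because $\kappa_{h'}>1$ and $P_L(R>1)>0$. ∎

Let $u_j$ and $v_j$ be the probabilities, in states $L$ and $H$, that an active opponent $j$ leaves at $h$. We use Chernoff's bound [Che52]. For $0<s<1$, independence and the weighted AM–GM inequality give
$$\begin{aligned}e_h\le E_LW^s&=\prod_j\big[u_j^{1-s}v_j^s+(1-u_j)^{1-s}(1-v_j)^s\big]\\&\le\exp\Big(-\sum_j\big[(1-s)u_j+sv_j-u_j^{1-s}v_j^s\big]\Big).\end{aligned}\tag9$$
For $s=1/2$ the summand is $(\sqrt{u_j}-\sqrt{v_j})^2/2$.

#### 3.1.2 Waiting for the first exits

Let $o_m$ be the stage-$m$ history without exits. Write $r_m,\kappa_m,e_m$ for the objects attached to it, with a superscript $i$ when needed. The player under consideration may depend on $N$, so limit statements about them are uniform over players.

If $\mathbf P(k_m=0)\to1$, then $o_m$ and $o_{m+1}$ have probability tending to one in both states. Since $\min\{y,r_{h'}(y)\}$ is bounded and 1-Lipschitz, (6) becomes
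$$r_m(y)=1+\delta E_L\min\{yR,r_{m+1}(yR)\}+o(1).\tag{10}$$

**Lemma 3.2.** *Consider any sequence of profiles.*

*(a) If $\mathbf P(k_m=0)\to1$, then $\liminf\kappa_m\ge\hat z$. If also $\kappa_{m+1}\to1$, then $\kappa_m\to\hat z$.*

*(b) Suppose that $\mu(1+\delta)\le1$, $w_m>1$, $\mathbf P(k_{m-1}=0)\to1$ and $\limsup\kappa_m\le w_m$. Then $\limsup\kappa_l<w_l$ for every $l<m$.*

*Proof.* (a) By (8) and (10), $r_m(\hat z)\ge\hat z-o(1)$. If $\kappa_{m+1}\to1$, concavity gives $r_{m+1}\to1$ pointwise, and so $r_m(\hat z)\to\hat z$. Both claims follow because $r_m$ is $\delta$-Lipschitz.

(b) We may assume $m\ge2$, so that $\mu>0$. Let $w=w_m$. We have $r_m(w)\le w+o(1)$, and concavity gives $r_m(ws)\le1+s(r_m(w)-1)$ for $s\ge1$. Taking $s=R/\mu$ and using (10),
$$\limsup r_{m-1}(w/\mu)\le1+\delta+\delta(w-1)/\mu.$$
The right side is smaller than $w/\mu=w_{m-1}$ by
$$\big[1-\mu(1+\delta)+(1-\delta)(w-1)\big]/\mu>0.$$
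Thus $\limsup\kappa_{m-1}<w_{m-1}$, and we iterate. ∎

For equilibria, (b) implies that nobody leaves before stage $m$ when $N$ is large. Indeed, if nobody leaves before stage $l<m$, then $Z(o_l)=1$, and all odds at stage $l$ are at least $w_l>\kappa_l$.

#### 3.1.3 Large and small waves

Consider symmetric profiles and possible histories $h_N$ at a fixed stage $m\ge2$, perhaps along a subsequence of $N$. Let $A_N$ be the event that a given player stays before stage $m$ when faced with $h_N$. Call $(h_N)$ *quiet* if

- the number of exits in $h_N$ is bounded;
- $A_N$ has probability tending to one in both states;
- $Z(h_N)$ converges in $(0,\infty)$.

Suppose that active players leave at $h_N$ exactly when $\ell_{m-1}<c_N$. Let $u,v$ be their exit probabilities and $J$ the number of opponents who leave. If $N'$ opponents are active, then
$$W=(v/u)^J\big((1-v)/(1-u)\big)^{N'-J}.\tag{11}$$
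The next lemma is a version, for quiet histories, of Salomon's alternative between revealing and Poisson waves.

**Lemma 3.3.** *Let $(h_N)$ be quiet and let $\nu=\mu^{m-1}$.*

*(a) If eventually $c_N\in[c,c']$, where $c>\nu$ and $P_L(\ell_{m-1}>c')>0$, then $e_{h_N}$ is exponentially small in $N$.*

*(b) If $\mu>0$ and $\limsup c_N\le\nu$, then $u\to0$ and $v=(\nu+o(1))u$. If moreover $Nu\to\infty$, then $e_{h_N}\to0$. If instead $Nu\to\lambda<\infty$, then $J$ converges under $P_L$ to the Poisson law with mean $\lambda$. In that case, for fixed $j$ and along the $N$ for which $J=j$ is possible, the successors with $J=j$ are quiet and $W\to e^{\lambda(1-\nu)}\nu^j$.*

*Proof.* Write $\ell=\ell_{m-1}$. We have $u-v=E_L[(1-\ell)\mathbf 1_{\ell<c_N}]+o(1)$. This expectation is continuous in the cutoff and positive on $[c,c']$, so (a) follows from (9).

In (b), $u\to0$ because $\ell$ is atomless. Whenever $u>0$,
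$$v/u=(1+o(1))E_L[\ell\mid \ell<c_N,A_N]\to\nu.$$
The rest follows from (9), (11) and the Poisson limit of binomial laws. ∎

**Lemma 3.4.** *A sequence of symmetric equilibria with $\mathbf P(k_{n-1}=0)\to1$ and $Ne_n\to0$ is an ADE with delay $n$.*

*Proof.* Condition on $o_n$. A player's odds at stage $n+1$ are $y=z_0Z(o_n)W\ell_n$, where $Z(o_n)\to1$. Jensen's inequality in $\ell_n$ gives
$$P_L(y\ge1)\le E_L\min(1,y)=O(e_n).$$
Under $P_H$, his inverse odds, computed as though he never left, form a positive martingale. By the maximal inequality, the probability that his odds are at most $\bar z$ at some stage after $n$ is at most $E_H\min(1,\bar z/y)$. This is also $O(e_n)$, since $E_H[1/\ell_n]=1$ and $E_H\min(1,1/W)=e_n$. All cutoffs lie in $(1,\bar z]$, so a union bound over players concludes. ∎

#### 3.1.4 Two auxiliary lemmas

As in [Sal, Proposition 3.12], we construct equilibria by imposing constraints and showing that they do not bind. The next two lemmas are proved in the Appendix.

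**Lemma 3.5.** *Fix $N$. To each history $h$ at a stage $m\ge2$ attach a nonempty closed interval $I_h\subset[0,\infty]$, depending only on $m$ and the numbers of exits at each stage. There is a symmetric profile in which all players enter and leave at $h$ exactly when $\ell_{m-1}<c_h$, such that at every possible $h$ the cutoff $c_h$ is the point of $I_h$ nearest to*
$$c_h^*=\kappa_h/(z_0Z(h)).$$

Here $\kappa_h$ is the unconstrained cutoff of Lemma 3.1 against this profile. Unless stated otherwise, $I_h=[0,\infty]$. A constraint *binds* if $c_h^*\notin I_h$.

To *force staying through stage $t$* is to take $I_h=\{0\}$ at stages $2,\dots,t$. By Lemma 3.1, the profile is then an equilibrium provided that $\kappa_m\le w_m$ for $1\le m\le t$ and no constraint binds at a possible history after stage $t$.

**Lemma 3.6.** *For all $A>0$ and $B>1$ there are $K$ and $t_0$ such that, for $t\ge t_0$ and $c>0$,*
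$$P_L(\ell_t\le Bc)\le K\,P_L(\ell_t\le c)+e^{-At}.$$

### 3.2 Main theorems

From now on $x=w_{n-1}$. By (2), the conditions $x\ge\hat z$ and $w_n\le1$ imply $\mu(1+\delta)\le1$, as required in Lemma 3.2(b).

#### 3.2.1 Theorem 1.2, necessary conditions

**Proposition 3.7.** *In an ADE with delay $n$,*
$$\limsup\kappa_{n-1}\le x,\qquad\kappa_n\to1,\qquad\liminf\mathbf P(k_n>0)>0.$$
*Moreover $w_n\le1$ and $x\ge\hat z$, with $x>\hat z$ if $n=2$.*

*Proof.* We have $Z(o_{n-1})\to1$, and $x$ is the essential infimum of $z_0\ell_{n-2}$. If $\limsup\kappa_{n-1}>x$, a player would therefore leave before stage $n$ with non-vanishing probability. So $\limsup\kappa_{n-1}\le x$, and Lemma 3.2(a) gives $x\ge\hat z$.

Decisions at stage 1 are independent of the state, so $\kappa_1>\hat z$ by Lemma 3.1. If $n=2$, entry requires $x\ge\kappa_1>\hat z$.

Pass to a subsequence along which $\kappa_n\to\kappa$. Since $r_{n-1}(x)\le x+o(1)$, (8) and (10) give
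$$x\ge1+\delta E_L\min(xR,\kappa).$$
If $xR\le\kappa$ almost surely, this yields $x\ge\bar z\ge\kappa$, which is incompatible with $P_L(R>1)>0$. Hence $P_L(xR>\kappa)>0$.

Let $B$ be the event that $k_{n-1}=0$ and our player stays at stage $n$. Since $z_0\ell_{n-1}\ge xR_{n-1}$, we have $\liminf P_L(B)>0$. On $B$, the regret of his equilibrium continuation $\sigma$ is $r_n(y)\ge\kappa_n$. Integrating under $P_L$,
$$\kappa_nP_L(B)\le z_0E_H[\delta^\sigma\mathbf 1_B]+E_L\Big[\mathbf 1_B\sum_{0\le t<\sigma}\delta^t\Big].$$
By Definition 1, outside an event of vanishing probability, we have on $B$ that $\sigma=\infty$ in state $H$ and $\sigma=1$ in state $L$. The right side is thus $P_L(B)+o(1)$, and $\kappa=1$. So $\kappa_n\to1$.

By Lemma 3.2(a), $\mathbf P(k_n=0)$ cannot then tend to one along a subsequence. If $w_n>1$, nobody would leave at $o_n$ for large $N$, because $\kappa_n\to1$ and $Z(o_n)\to1$. This is a contradiction. ∎

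#### 3.2.2 Theorem 1.2, sufficient conditions

**Proposition 3.8.** *Suppose $x>\hat z$ and $w_n\le1$. For large $N$ there are symmetric equilibria in which nobody leaves before stage $n$ and $\kappa_n\to1$. If $w_n<1$, they form an ADE.*

*Proof.* Force staying through stage $n-1$, and take $I_{o_n}=[0,1]$. The cutoff at $o_n$ is $\min(1,\kappa_n/z_0)$. If $\kappa_n$ stayed away from $1$ along a subsequence, Lemma 3.3(a) would give $e_n\to0$, contradicting (7). Hence $\kappa_n\to1<z_0$, and the constraint at $o_n$ eventually does not bind.

By Lemma 3.2, $\kappa_{n-1}\to\hat z<x$, and $\kappa_m<w_m$ for all $m<n$ when $N$ is large. So the profile is an equilibrium. If $w_n<1$, the cutoff at $o_n$ tends to $1/z_0>\mu^{n-1}$, and Lemmas 3.3(a) and 3.4 apply. ∎

**Proposition 3.9.** *If $n\ge3$, $x=\hat z$ and $w_n<1$, there is a symmetric ADE with delay $n$.*

*Proof. Step 1: the constraints.* Let $\nu=\mu^{n-2}\in(0,1)$. Choose $k\ge1$ so large that
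$$g:=E_L\big[(1-x\nu^kR)^+\mathbf 1_{xR\ge1}\big]>0.$$
Force staying through stage $n-2$. Take $I_{o_{n-1}}=[0,c_N]$, where $P_L(\ell_{n-2}<c_N)=N^{-2}$. Then $c_N>\nu$ and $c_N\to\nu$.

Let $h_j$ be a stage-$n$ history with $j$ exits, all at stage $n-1$. Call $j\in\{0,\dots,k\}$ *good* if $P_L(z_0\nu^j\ell_{n-1}>1)>0$. Note that $0$ is good. For good $j$, choose $b_j>1/(z_0\nu^j)$ with $P_L(\ell_{n-1}>b_j)>0$, and take $I_{h_j}=[0,b_j]$. Apply Lemma 3.5.

*Step 2: stage $n$.* By Lemma 3.3(b), along the $N$ for which $h_j$ is possible, it is quiet and $Z(h_j)\to\nu^j$. For good $j$, the cutoff at $h_j$ is at most $b_j$, and its lower limit is at least $1/(z_0\nu^j)>\mu^{n-1}$. So $e_{h_j}$ is exponentially small. By (7), $c^*_{h_j}\to1/(z_0\nu^j)<b_j$. These constraints therefore do not bind for large $N$.

*Step 3: stage $n-1$.* Suppose that the constraint at $o_{n-1}$ binds along a subsequence. Then $\kappa_{n-1}>z_0c_N>x$ and $u=N^{-2}$, so
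$$P_L(J=k)\sim N^{-k}/k!,\qquad P_L(J>k)\le N^{-k-1}.$$
Let $y'=xRW$. We bound the excess of $\min\{y',r_{h'}(y')\}$ over $\min(y',1)$ in three cases.

- If $J$ is good, the contribution to the expected excess is exponentially small, by (7).
- If $J=j\le k$ is not good, then $M=\operatorname{ess\,sup}R>1$ is finite and $z_0\nu^jM^{n-1}\le1$. Thus $y'\le(1+o(1))(\mu/M)^{n-2}<1$, and the excess is zero.
- If $J>k$, the excess is at most $\bar z$.

The expected excess is therefore $O(N^{-k-1})$. On the other hand,
$$\min(y',1)\le\mathbf 1_{xR\ge1}+y'\mathbf 1_{xR<1}-(1-y')^+\mathbf 1_{xR\ge1}.$$
The first two terms have total mean $\psi(x)$, because $W$ has mean one and is independent of $R$. Keeping the last term only on $\{J=k\}$, we get from (6)
$$r_{n-1}(x)\le1+\delta\psi(x)-(\delta g/k!+o(1))N^{-k}<x.$$
This contradicts $\kappa_{n-1}>x$.

*Step 4: conclusion.* For large $N$ we thus have $\kappa_{n-1}\le z_0c_N=x+o(1)$. By Lemma 3.2(b), staying through stage $n-2$ is optimal, so the profile is an equilibrium. Finally, $\mathbf P(k_{n-1}>0)\le1/N$ and $e_n$ is exponentially small. Lemma 3.4 applies. ∎

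Propositions 3.7–3.9 prove Theorem 1.2.

#### 3.2.3 Theorem 1.3, necessary conditions

In this subsection and the next, B holds and $w_n=1$. Thus $x=1/\mu$ and $z_0=1/\rho$. Put $a=(n-1)\alpha$ and
$$G_t(\epsilon)=P_L\big(\ell_t<\mu^t(1+\epsilon)\big).$$
For $t\ge1$ and $0<\epsilon\le1$ we have $G_1(\epsilon/(2t))^t\le G_t(\epsilon)\le G_1(\epsilon)^t$. Hence, for fixed $t$,
$$\log G_t(e^{-s})=-t\alpha s+O(\sqrt s).\tag{12}$$

**Lemma 3.10.** *Consider equilibria in which nobody leaves before stage $n$ and $\bar\epsilon:=\max_i(\kappa^i_n-1)\to0$. Let $\lambda=E_Lk_n$. Then*
$$\lambda\to\infty,\qquad\bar\epsilon=O(e^{-C\lambda}),\qquad\log N\ge aC\lambda-O(\sqrt\lambda).$$
*If the equilibria are symmetric, then $\log N\sim aC\lambda$.*

*Proof.* At stage $n$ we have $u_j=G_{n-1}(\kappa_n^j-1)\to0$ uniformly, and $\rho\le v_j/u_j\le\rho(1+\bar\epsilon)$. With $P_L$-probability at least $e^{-2\lambda}$, no opponent leaves, and then $W\ge1$. So $\bar\epsilon\ge\delta\mu e^{-2\lambda}$ by (7), and $\lambda\to\infty$.

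Since $\rho<\tau<1$, the number $s=\log\tau/\log\rho$ lies in $(0,1)$. It satisfies $1-s+s\rho-\rho^s=C$. By (7) and (9),
$$\bar\epsilon\le\bar z\exp\big(-(\lambda-1)(C-O(\bar\epsilon))\big).$$
This gives first $\lambda\bar\epsilon\to0$, and then $\bar\epsilon=O(e^{-C\lambda})$. The lower bound on $\log N$ follows from $\lambda\le NG_{n-1}(\bar\epsilon)$ and (12).

In the symmetric case, let $j=\lfloor\tau\lambda\rfloor=o(N)$. Stirling's formula gives $\log P_L(J=j)=-(C+o(1))\lambda$. On $\{J=j\}$, (11) gives
$$\log W=\lambda(\tau\log\rho+1-\rho+o(1))=o(\lambda).$$
Therefore $\bar\epsilon\ge\delta\mu e_n\ge e^{-(C+o(1))\lambda}$. We conclude by $\lambda=NG_{n-1}(\bar\epsilon)$ and (12). ∎

Now take an ADE with delay $n$. By Proposition 3.7, $\mu(1+\delta)\le1$. By Lemma 3.2(b), nobody leaves before stage $n-1$ for large $N$.

*Step 1: $\mu(1+\delta)<1$.* Suppose instead that $x=\hat z=1+\delta$. Proposition 3.7 gives $n\ge3$. Put
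$$\zeta_i=Z^i(o_n),\qquad\epsilon_i=\kappa_n^i/\zeta_i-1.$$
Uniformly in $i$, $\zeta_i\to1$ and $\epsilon_i\to0$. Player $i$ leaves at $o_n$ only if $\ell^i_{n-1}<\rho(1+\epsilon_i)$. In either state this has probability at most $G_{n-1}(\epsilon_i)$, which is zero if $\epsilon_i\le0$.

Suppose $\epsilon_i>0$, and apply (6) at $o_{n-1}$ with $y=x$. Here $y'=SW$, where $S=R/\mu\ge1$.

- If some opponent leaves, then $W\le(\mu^{n-2}+o(1))\zeta_i<1$, because all cutoffs $\kappa^j_{n-1}$ are at most $x+o(1)$. By (8), the minimum in (6) is at least $W$.
- If no opponent leaves, then $W=\zeta_i$. By (8), that minimum is at least $W\min(S,1+\epsilon_i)$.

Since $E_LW=1$ and $S>1$ almost surely, for large $N$ we obtain
$$r^i_{n-1}(x)\ge1+\delta+\delta P_H(o_n)E_L\min(S-1,\epsilon_i)\ge x+\delta\epsilon_i/2.$$
So $\kappa^i_{n-1}\ge x+\delta\epsilon_i/2$. By (12), for large $N$,
$$P_L(i\text{ leaves at stage }n-1)\ge G_{n-2}(\delta\mu\epsilon_i/2)\ge G_{n-1}(\epsilon_i).$$
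The events on the left are independent, and with probability tending to one none occurs. Their probabilities therefore sum to $o(1)$. Hence $\sum_iG_{n-1}(\epsilon_i)\to0$ and $\mathbf P(k_n=0)\to1$, contradicting Proposition 3.7.

*Step 2: $\beta D>aC$.* Now $x>\hat z$. By Lemma 3.2(a), nobody leaves at stage $n-1$ either, so Lemma 3.10 applies. Suppose $\beta D\le aC$; in particular $\beta<\infty$.

Fix $A>0$, and let $B=\{k_n\le\lambda-A\sqrt\lambda\}$. Under $P_L$, $k_n$ is a sum of independent Bernoulli variables with variance asymptotic to $\lambda$. The central limit theorem gives $\liminf P_L(B)>0$.

We have $\log\frac{1-v_j}{1-u_j}\ge u_j-v_j$. So on $B$, the ratio $Z$ of every remaining player at stage $n+1$ satisfies
$$\begin{aligned}\log Z&\ge k_n\log\rho+\lambda(1-\rho)-\lambda\bar\epsilon-(k_n+1)G_{n-1}(\bar\epsilon)\\&\ge-D\lambda+A\log(1/\rho)\sqrt\lambda-o(1).\end{aligned}$$
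Let $s=D\lambda-\frac12A\log(1/\rho)\sqrt\lambda$. A player with $R_1^i>e^s$ has private odds at least $e^s$ at stages $n$ and $n+1$. For large $N$ he stays at stage $n$, and on $B$ he also stays at stage $n+1$. By Assumption B and Lemma 3.10,
$$\log\big(NP_L(R>e^s)\big)\ge(aC-\beta D)\lambda+\big(\tfrac12\beta A\log(1/\rho)-K\big)\sqrt\lambda,$$
where $K$ does not depend on $A$. For large $A$ this tends to infinity, so such a player exists with probability tending to one. Then $\liminf P_L(k_{n+1}<N)>0$, a contradiction. ∎

#### 3.2.4 Theorem 1.3, sufficient conditions

Assume (3), and take the equilibria of Proposition 3.8. By Lemma 3.10, $\log N\sim aC\lambda$. In probability, $k_n/\lambda$ tends to $1$ in state $L$ and to $\rho$ in state $H$. Let $Z$ be the common ratio of the remaining players at stage $n+1$. By (11), in probability,
$$\frac{\log Z}\lambda\to-D\ \text{ in state }L,\qquad\frac{\log Z}\lambda\to1-\rho+\rho\log\rho>0\ \text{ in state }H.\tag{13}$$

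*The Low state.* Choose $0<\beta'<\beta$ and $0<D'<D$ with $\beta'D'>aC$. Since $E_LR^{\beta'}<\infty$, Markov's inequality gives
$$P_L\big(\max_i z_0\ell_n^i\ge e^{D'\lambda}\big)=O(Ne^{-\beta'D'\lambda})\to0.$$
With probability tending to one, all remaining players thus have odds below $1$ at stage $n+1$, and they leave.

*The High state.* By (13), there is $\gamma>0$ such that, with probability tending to one, $Z\ge N^\gamma$ and $k_n\le N/2-1$. Fix such an outcome of stage $n$, with $j$ exits. The bounds below are uniform in this outcome.

For $m>n$, let $Z_m$ be the ratio of the stage-$m$ history with no further exit. Let $T\ge n$ be the stage at which a given player leaves when faced with $o_1,\dots,o_n$ and then these histories. It depends only on his own payoffs. Put
$$U_m=NP_L(T<m\mid T>n),\qquad V_m=NP_H(T<m\mid T>n).$$
The probability in state $H$ of any further exit is at most $V_\infty=\lim_m V_m$. Moreover,
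$$Z_m=Z_{n+1}\Big(\frac{N-V_m}{N-U_m}\Big)^{N-1-j}.$$

On $\{T=m\}$ we have $z_0\ell_{m-1}Z_m\le\bar z$. Since $z_0\ge1$ and $P_H(T>n)\ge P_L(T>n)$,
$$V_{m+1}-V_m\le\frac{\bar z}{Z_m}(U_{m+1}-U_m).\tag{14}$$
For large $N$, induction on $m$ shows that $U_m<N$, that $V_m\le U_m/2$ and that $Z_m$ is nondecreasing. Indeed, while $Z_m\ge N^\gamma$, a player whose ratios $R_t$ all exceed $1$ stays, and the factor in (14) is at most $1/2$. In particular all these histories are possible, and
$$Z_m\ge N^\gamma e^{U_m/4}.\tag{15}$$

We next show that $U_m$ cannot jump too fast. Suppose $P_L(T=m)>0$, with $m>n$. Then $\mu^{m-1}\le\bar zN^{-\gamma}$, so $m-2\ge\gamma'\log N$ for a constant $\gamma'>0$. Since $Z_m\ge Z_{m-1}$,
$$\{T=m\}\subset\Big\{\ell_{m-2}\le\frac{\bar z}{\mu z_0Z_{m-1}}\Big\},\qquad\Big\{\ell_{m-2}\le\frac1{z_0Z_{m-1}}\Big\}\subset\{T<m\}.$$
Lemma 3.6, with $B=\bar z/\mu$ and $A=1/\gamma'$, gives $P_L(T=m)\le KP_L(T<m)+1/N$. As $NP_L(T=n)=\lambda$, it follows for every $m>n$ that
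$$U_{m+1}-U_m\le2K(\lambda+U_m)+2.\tag{16}$$

By (14) and (15),
$$V_\infty\le\bar zN^{-\gamma}\sum_{m>n}(U_{m+1}-U_m)e^{-U_m/4}.$$
The terms with $U_m\le4\log N$ sum to $O(\log N)$, by telescoping and (16). The others sum to at most $1$, because $U_m\le N$. Thus $V_\infty=O(N^{-\gamma}\log N)\to0$, and the sequence is an ADE. ∎

#### 3.2.5 Theorem 1.4

Fix a sequence of symmetric equilibria in which all players enter. Put $K=\delta/(1-\delta\mu)$. Define the *level* of a quiet sequence at stage $m$ as $w=w_m\lim Z(h_N)$.

The cutoffs $\kappa_{h_N}/(z_0Z(h_N))$ are bounded, with lower limit at least $\mu^{m-1}/w$. Since $R$ is unbounded, Lemma 3.3 shows that every quiet sequence has a subsequence of one of two kinds:

1. $e_{h_N}\to0$, so that $r_{h_N}\to1$ pointwise.
2. $w\ge1$ and $J$ has a Poisson limit, possibly with mean zero. For each value charged by this limit, the successors are quiet. Their level $w'$ has mean $\mu w$ under the limit law.

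In particular, $r_{h_N}\to1$ whenever $w<1$.

*Step 1: for every quiet sequence and every $y$, $\limsup r_{h_N}(y)\le1+Kw$.* Let $M\le\bar z$ be the supremum of $\limsup r_{h_N}(y)-1-Kw$ over all $y$ and all quiet sequences, at all stages. Given one of them, pass to a subsequence that attains the upper limit and is of kind 1 or 2. For kind 1 the quantity is negative. For kind 2, use (6) and the reverse Fatou lemma, which applies because the functions $r_{h'}$ are uniformly bounded and Lipschitz:
$$\limsup r_{h_N}(y)\le1+\delta(1+K\mu w+M)\le1+Kw+\delta M.$$
The last inequality uses $w\ge1$. So $M\le\max(0,\delta M)$, and $M\le0$.

*Step 2: nobody leaves before stage $n$.* Let $q=P_L(\hat zR\ge1)$ and $b=E_L[R\mathbf 1_{\hat zR<1}]\le1$. Then $\psi(y)\le q+by$, with equality at $\hat z$. Since $b/\mu=\Delta+1-q$, condition (4) gives
$$1+Kw'\le q+bw'/\mu\qquad\text{for }w'\ge1.\tag{17}$$

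Let $2\le m<n$, and suppose that nobody leaves before stage $m$ for large $N$. Then $(o_m)$ is quiet, with level $w_m>\hat z$. Along a subsequence of kind 1, $r_m(w_m)\to1<w_m$.

Along a subsequence of kind 2, apply (6) with $y=w_m$. At a successor of level $w'$ we have $y'\to w'R/\mu$. The upper limit of the expected minimum at this successor is at most $\psi(w'/\mu)$ if $w'<1$. By Step 1 it is at most $1+Kw'$ if $w'\ge1$. By (17), it is at most $q+bw'/\mu$ in both cases. Therefore
$$\limsup r_m(w_m)\le1+\delta(q+bw_m)=\hat z+\delta b(w_m-\hat z)<w_m.$$
So nobody leaves at stage $m$ for large $N$, and the claim follows by induction.

*Step 3.* The cutoff at $o_n$ lies in $[1/z_0,\bar z/z_0]$, and $1/z_0>\mu^{n-1}$. Lemmas 3.3(a) and 3.4 conclude. ∎

#### 3.2.6 Theorem 1.5

*Step 1: the parameters.* Let $\nu=\mu^{n-2}$. Fix $\lambda_1>0$ with $\zeta:=e^{\lambda_1(1-\nu)}<1/\mu$. Let $J_*$ be Poisson with mean $\lambda_1$, and let $W_*=\zeta\nu^{J_*}$. Then $EW_*=1$, and $W_*<1$ when $J_*\ge1$. Use $(x,\delta)$ as coordinates in place of $(p_0,\delta)$, and define
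$$\Psi(x,\delta)=1+\delta\Big(e^{-\lambda_1}x\mu\zeta+E\big[\psi(xW_*)\mathbf 1_{J_*\ge1}\big]\Big).$$
Consider the point $x=1/\mu$, $\delta=1/\mu-1$. It is admissible because $\mu>1/2$, and there $\hat z=x$. For $0<t<1$ we have $\psi(t/\mu)>t$. So at this point $\Psi>1+\delta EW_*=x$. By continuity,
$$\Psi(x,\delta)>x\qquad\text{and}\qquad x\mu\zeta<\hat z\tag{18}$$
on an open neighbourhood of it. We take the part of this neighbourhood where $1+\delta<x<1/\mu$. This set is open and nonempty, and on it $x>\hat z$ and $w_n<1$.

*Step 2: the constraints.* Choose $\lambda_2>\lambda_1$ with
$$1+\bar z\exp\big(-\lambda_2(1-\sqrt\nu)^2/2\big)<x.$$
Force staying through stage $n-2$. Take $I_{o_{n-1}}=[c_N^1,c_N^2]$, where $NP_L(\ell_{n-2}<c^l_N)=\lambda_l$ for $l=1,2$. Both endpoints exceed $\nu$ and tend to $\nu$. Apply Lemma 3.5.

Suppose that the upper constraint binds along a subsequence. Then $\kappa_{n-1}>x$, $Nu=\lambda_2$ and $Nv\to\nu\lambda_2$. But (7) and (9) give $\kappa_{n-1}<x$ for large $N$, a contradiction.

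Suppose that the lower constraint binds along a subsequence. Then $\limsup\kappa_{n-1}\le x$, $Nu=\lambda_1$ and $Z(o_n)\to\zeta$. If $\kappa_n\le x\mu Z(o_n)$, nobody leaves at $o_n$, and then $\kappa_n>\hat z$ by Lemma 3.1. In all cases, therefore,
$$\kappa_n\ge\min\{\hat z,x\mu Z(o_n)\}\to x\mu\zeta,$$
where the limit uses (18). Apply (6) and (8) at $o_{n-1}$ with $y=x$. On $\{J=0\}$ the minimum in (6) is at least $x\mu\zeta-o(1)$. On $\{J\ge1\}$ it is at least $\min(y',1)$. By Lemma 3.3(b),
$$\liminf r_{n-1}(x)\ge\Psi(x,\delta)>x.$$
This contradicts $\limsup\kappa_{n-1}\le x$.

*Step 3: conclusion.* Neither constraint binds for large $N$, so $\kappa_{n-1}\to x$. By Lemma 3.2(b), the profile is an equilibrium. Under $P_L$, $k_{n-1}$ is binomial with mean in $[\lambda_1,\lambda_2]$, so the sequence is not an ADE with delay $n$. Proposition 3.7 excludes every other delay. ∎

## References

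[CG94] C. Chamley and D. Gale. Information revelation and strategic delay in a model of investment. *Econometrica*, 62:1065–1085, 1994.

[Cha04] C. Chamley. Delays and equilibria with large and small information in social learning. *European Economic Review*, 48:477–501, 2004.

[Che52] H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23:493–507, 1952.

[CL94] A. Caplin and J. Leahy. Business as usual, market crashes, and wisdom after the fact. *American Economic Review*, 84:548–565, 1994.

[MV11] P. Murto and J. Välimäki. Learning and information aggregation in an exit game. *Review of Economic Studies*, 78:1426–1461, 2011.

[MV13] P. Murto and J. Välimäki. Delay and information aggregation in stopping games with private information. *Journal of Economic Theory*, 148:2404–2435, 2013.

[ReSV25] J. Renault, E. Solan and N. Vieille. Strategic experimentation with private payoffs. arXiv:2512.06180, 2025.

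[RSV07] D. Rosenberg, E. Solan and N. Vieille. Social learning in one-arm bandit problems. *Econometrica*, 75:1591–1611, 2007.

[Sal] A. Salomon. Large bandit games. Working paper.

## Appendix

### Proof of Lemma 3.5

Identify $[0,\infty]$ with $[0,1]$ through $c\mapsto c/(1+c)$. The families $(c_h)$ with $c_h\in I_h$ that depend only on the stage and the numbers of exits form a countable product of compact intervals. Each family defines a symmetric profile in which all players enter.

Since $\ell_t$ is atomless for $t\ge1$, the probabilities $P_H(h)$ and $P_L(h)$ are continuous in the family. The set of families for which $h$ is possible is therefore open, and $Z(h)$ is continuous on it.

On this set $r_h(y)$ is continuous too. Indeed, for any rule $\sigma$ and state $\theta$, the probability $P_\theta(\sigma\ge t\mid h)$ is a finite linear combination of the probabilities $P_\theta(h''\mid h)$ of later histories. Its coefficients lie in $[0,1]$ and do not depend on the family. Truncating (5) at horizon $t$ changes it by $O(\delta^t)$, uniformly in $\sigma$. So the regrets (5) are equicontinuous in the family, and their infimum is continuous. As $r_h$ is a $\delta$-contraction, $\kappa_h$ and $c_h^*$ are continuous as well.

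Map each family to the product of the following sets: the point of $I_h$ nearest to $c_h^*$ if $h$ is possible, and all of $I_h$ otherwise. This correspondence respects the symmetry, and it has nonempty convex values and a closed graph. By the Kakutani–Fan–Glicksberg theorem it has a fixed point, which is the required profile. ∎

### Proof of Lemma 3.6

Work under $P_L$. Since $R$ is atomless, we can choose $\mu<a_1<a_2$ with $2\sqrt{P_L(R\le a_2)}\le e^{-A}$. Let $F$ be the event that at least half of $R_1,\dots,R_t$ exceed $a_2$. Then
$$P_L(F^c)\le2^tP_L(R\le a_2)^{t/2}\le e^{-At}.$$
Choose an integer $d$ with $(a_2/a_1)^d\ge B$, and let $t\ge4d$. Select $d$ distinct indices uniformly at random, and replace the corresponding $R_s$ by independent copies. The new product $\ell_t'$ has the same law as $\ell_t$.

Given any values of $R_1,\dots,R_t$ in $F$, the selected variables all exceed $a_2$ with probability at least $4^{-d}$. Their replacements are all at most $a_1$ with probability $p^d$, where $p=P_L(R\le a_1)>0$. When both happen, $\ell'_t\le\ell_t/B$. Hence
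$$P_L(\ell_t\le c)=P_L(\ell_t'\le c)\ge(p/4)^d\big(P_L(\ell_t\le Bc)-e^{-At}\big).$$
The lemma follows with $K=(4/p)^d$ and $t_0=4d$. ∎
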